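\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ar}{\rightsquigarrow}

\begin{document}
\title{Random matrices with monotone independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study selfadjoint $n\times n$ matrices whose entries are centered noncommutative random variables of variance $1/n$ and norm $O(n^{-1/2})$, independent along a directed graph that makes every row monotone independent. We show that the spectral edge of every limit law lies in $[\sqrt2,\sqrt e\,]$ and that every value in this interval occurs. The edge is $\sqrt2$ only for the arcsine law, and $\sqrt e$ only for a law given by the Lambert function. If all entries are monotone independent in one total order, the edge is smaller than $\sqrt e$. A random order gives the arcsine law, while the lexicographic order gives a law whose mass on $[-t,t]$ is asymptotic to $\sqrt2\,t/\log(1/t)$ as $t\to0$. We also prove an operator valued norm bound and an operator valued arcsine limit theorem.
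\end{abstract}
\maketitle

\section{Introduction}

Wigner's semicircular law \cite{Wig} was found for matrices with classically independent entries. After Voiculescu connected random matrices with free probability \cite{V}, the same law was obtained for free entries \cite{Ry} and for bosonic and fermionic entries \cite{Sh}. Liu \cite{Liu} proved that conditional independence over a $C^*$-algebra $\B$ is enough to produce the $\B$-valued semicircular law. He also showed that Boolean independent entries produce the $\B$-valued Bernoulli law; see \cite{PH} for the scalar case. Quantitative versions, including variance profiles, were given by Banna and C\'ebron \cite{BC} for free entries and by Arizmendi, Banna and Tseng \cite{ABT} for Boolean entries.

By Muraki's classification \cite{Mu2}, one natural independence is missing from this list, up to reversal of the order. It is monotone independence, whose central limit law is the arcsine law \cite{Mu1,BPV,HS}. The two theorems of \cite{Liu} therefore suggest a question: \emph{what are the limit laws of Wigner matrices with monotone independent entries?} Monotone independence between matrices has been realized in several models \cite{Le,CLS}, but we know of no earlier study of these limit laws.

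The new feature is that monotone independence refers to an order, and the entries of a matrix have no preferred one. The limit turns out to depend on the order, and the most obvious choice does not give the arcsine law. The purpose of this paper is to determine which orders do, and how far the spectrum can extend for the others.

We write $xy=yx$ for the position $\{x,y\}$, where $x,y\in[n]=\{1,\dots,n\}$, and we call $\{xy: y\ne x\}$ the \emph{row} $x$. Only the orders inside the rows will matter, so we allow each row to have its own. This is made possible by the independence of Jekel and Liu \cite{JL} associated with a relation $\ar$, which is recalled in Section 2. When $\ar$ is a total order, it is the usual monotone independence. For $x\neq y$, put
$$r_x(y)=\frac1n\#\{w\ne x: xy\ar xw\},\qquad \rho_n=\frac{12}{n^2}\sum_{x\ne y}r_x(y)r_y(x)-3 .$$
An off-diagonal position has a rank in each of its two rows. Up to $O(1/n)$, the number $\rho_n$ is the correlation coefficient of these two ranks.

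\begin{theorem}\label{main}
Let $\B$ be a unital $C^*$-algebra, $\eta:\B\to\B$ a completely positive map and $K>0$. For each $n\geq2$, let $a_{xy}=a(x,y;n)$, $x,y\in[n]$, be $\B$-valued random variables such that
\begin{itemize}
\item[Y1)] $a_{xy}^*=a_{yx}$,
\item[Y2)] $\E[a_{xy}]=0$ for $x\ne y$,
\item[Y3)] $\E[a_{xy}\,b\,a_{yx}]=\frac1n\eta(b)$ for $x\ne y$ and $b\in\B$,
\item[Y4)] $\|a_{xy}\|\le Kn^{-1/2}$,
\item[Y5)] the entries are $\ar$-independent in the sense of Definition \ref{product}, for an irreflexive relation $\ar$ on the positions whose restriction to every row is a strict total order.
\end{itemize}
Let $Y_n=\sum_{x,y}a_{xy}\otimes e_{xy}$ and $\E_n=\E\otimes\frac1n\mathrm{Tr}$.
\begin{itemize}
\item[(1)] For every $n$, we have $\|Y_n\|\le\sqrt{e\|\eta(1)\|}+2Kn^{-1/2}$.
\item[(2)] If $\rho_n\to1$, then the distribution of $Y_n$ with respect to $\E_n$ converges weakly in norm to the $\B$-valued arcsine law with variance $\eta$.
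\end{itemize}
Suppose further that $\B=\C$, $\eta=\mathrm{id}$, and that the distributions of $Y_n$ converge weakly to a law $\mu$. Let $L=\max\operatorname{supp}\mu$.
\begin{itemize}
\item[(3)] The limit $\rho=\lim\rho_n$ exists. The law $\mu$ is symmetric, its moments of order $2,4,6$ are $1$, $\frac32$, $\frac{31-\rho}{12}$, and
$$\sqrt2\le L\le\sqrt e .$$
Every $L$ in this interval occurs for suitable row orders.
\item[(4)] $L=\sqrt2$ if and only if $\rho=1$, if and only if $\mu$ is the arcsine law $dt/(\pi\sqrt{2-t^2})$.
\item[(5)] $L=\sqrt e$ if and only if $\rho=-1$, if and only if
$$\int t^{2k}d\mu(t)=\frac{(k+1)^k}{(k+1)!}\qquad\text{for all }k\ge0 .$$
\end{itemize}
\end{theorem}

Conditions Y1)--Y4) correspond to those of \cite{Liu}. Throughout, $n$ may run through any infinite set of integers, so (3)--(5) apply to all subsequential limits; such limits exist by (1). With the same normalization, the edge is $1$ for Boolean entries and $2$ for conditionally independent entries. The law in (5) appears when each row is read cyclically, starting from the diagonal. Indeed, in this case $r_x(y)+r_y(x)=1-2/n$. In Section 5 we show that (1) persists whenever any two entries of a row are either Boolean or monotone related.

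If the row orders come from a single total order, the ranks cannot be negatively correlated in the limit.

\begin{theorem}\label{total}
Assume Y1)--Y5) with $\B=\C$ and $\eta=\mathrm{id}$. Suppose that $\ar$ is a total order on all positions, so that the entries are monotone independent.
\begin{itemize}
\item[(1)] The possible limits of $\rho_n$ are exactly the numbers in $[0,1]$. For uniformly random orders, $\rho_n\to1$ almost surely.
\item[(2)] There is an absolute constant $c>0$ such that $\limsup\|Y_n\|\le\sqrt e-c$.
\item[(3)] If the upper triangle is ordered lexicographically, then the distributions of $Y_n$ converge to a law $\mu_{\rm lex}$ with $\rho=0$ and $\sqrt{1+\sqrt2}\le L<\sqrt e$. Its moments are given by \eqref{hook}, and
$$\mu_{\rm lex}([-t,t])\sim\frac{\sqrt2\,t}{\log(1/t)}\qquad\text{as }t\downarrow0 .$$
\end{itemize}
\end{theorem}

Thus monotone independent entries give uncountably many limit laws, all with the same fourth moment, and the sixth moment detects the arcsine law among them. We do not determine the best constant $c$ in (2).

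Several ideas are borrowed. Expressing moments by densities of trees follows the treatment of sums of $\ar$-independent variables in \cite{JL,JOW}. Our lower bound for $L$ is an analogue, for the increasing walks studied by Graham and Kleitman \cite{GK}, of Hoory's bound for universal covers \cite{Ho}. The Lambert function and the number $\sqrt e$ also occur for the triangular operator of Dykema and Haagerup \cite{DH}, whose squared modulus has the different moments $k^k/(k+1)!$. Our main tool is a sharp inequality for ordered rows, Proposition \ref{key}.

Section 2 fixes the definitions. Section 3 contains the tree counts and Proposition \ref{key}. Theorem \ref{main} is proved in Section 4 and its norm bound is extended in Section 5. Theorem \ref{total} is proved in Section 6.

\section{Preliminaries}

A $\B$-valued probability space is a unital $C^*$-algebra $\A\supset\B$ with a conditional expectation $\E:\A\to\B$. As in \cite{Liu}, the distributions of selfadjoint variables $Y_n$ \emph{converge weakly in norm} if every moment $\E_n[b_0Y_nb_1\cdots Y_nb_m]$ converges in the norm of $\B$. For a probability measure $\nu$ on the line, we write $G_\nu(z)=\int(z-t)^{-1}d\nu(t)$ and $F_\nu=1/G_\nu$.

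The following construction is due to Jekel and Liu \cite[\S3, \S5.5]{JL}. See \cite[\S3.1]{JOW} for the scalar case.

\begin{definition}\label{product}
Let $\ar$ be an irreflexive relation on a finite set $I$. For $\alpha\in I$, let $(\A_\alpha,\E_\alpha)$ be a $\B$-valued probability space with GNS module $\HH_\alpha=\B\xi_\alpha\oplus\HH_\alpha^\circ$. A word $\omega=\alpha_1\cdots\alpha_k$ is \emph{admissible} if $\alpha_1\ar\cdots\ar\alpha_k$. Put
$$\HH_\emptyset=\B\xi,\qquad \HH_{(\omega)}=\HH^\circ_{\alpha_k}\otimes_\B\cdots\otimes_\B\HH^\circ_{\alpha_1},\qquad \HH=\bigoplus_{\omega\text{ admissible}}\HH_{(\omega)},$$
where the empty word contributes $\HH_\emptyset$. Whenever $\omega\alpha$ is admissible, an element $a\in\A_\alpha$ acts on
$$\HH_{(\omega)}\oplus\HH_{(\omega\alpha)}\cong\HH_\alpha\otimes_\B\HH_{(\omega)}$$
as $a\otimes1$. It acts as zero on the remaining summands. Operators on $\HH$ obtained in this way from the respective algebras $\A_\alpha$ are called \emph{$\ar$-independent}. The expectation is $\E[\,\cdot\,]=\langle\xi,\cdot\,\xi\rangle$.
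\end{definition}

\begin{remark}
The empty relation gives Boolean independence, the relation $\ne$ gives free independence, and a total order gives monotone independence \cite[\S4.6, \S5.5]{JL}. In particular, a monotone independent family in any probability space has the same joint distribution as its copy on $\HH$. Norms in this paper are taken on $\HH$.
\end{remark}

Let $Q_\alpha$ and $R_\alpha$ be the projections onto $\bigoplus\HH_{(\omega)}$ and $\bigoplus\HH_{(\omega\alpha)}$, where both sums run over the $\omega$ for which $\omega\alpha$ is admissible. They commute with the left action of $\B$, and the $R_\alpha$ are mutually orthogonal. We have $R_\beta\le Q_\alpha$ if $\beta\ar\alpha$, and $R_\beta Q_\alpha=0$ otherwise. For $a\in\A_\alpha$,
\begin{equation}\label{QR}
a=(Q_\alpha+R_\alpha)a(Q_\alpha+R_\alpha),\qquad Q_\alpha aQ_\alpha=\E[a]Q_\alpha .
\end{equation}

\subsection{Partitions and trees}
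The letter $T$ denotes a finite plane rooted tree, and $|T|$ is its number of edges. We write $T=[T_1,\dots,T_l]$ if $T_1,\dots,T_l$ are the subtrees at the children of the root. Define $T!=\prod_j(|T_j|+1)\,T_j!$, with empty products equal to $1$.

Let $NC_2(m)$ be the set of noncrossing pair partitions of $[m]$. For $\pi\in NC_2(m)$, the tree $T_\pi$ has a root and one further vertex for each block. The parent of a block is the innermost block enclosing it, or the root if there is none. This gives a bijection from $NC_2(2k)$ onto the trees with $k$ edges. We define $\eta_\pi(b_0,\dots,b_m)\in\B$ by repeatedly deleting a block $\{j,j+1\}$ and replacing the arguments $b_{j-1},b_j,b_{j+1}$ by $b_{j-1}\eta(b_j)b_{j+1}$.

\begin{definition}[{\cite{BPV,HS}, \cite[Definition 2.7]{ABT}}]
The \emph{$\B$-valued arcsine law with variance $\eta$} has the moments
$$\E[b_0Yb_1\cdots Yb_m]=\sum_{\pi\in NC_2(m)}\frac{\eta_\pi(b_0,\dots,b_m)}{T_\pi!}.$$
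\end{definition}

\section{Some combinatorial results}

In this section every row is totally ordered by $\ar$. Hence $y\mapsto r_x(y)$ is a bijection onto $\{0,\frac1n,\dots,\frac{n-2}n\}$, and $xy\ar xw$ if and only if $r_x(w)<r_x(y)$.

\begin{notation}
Let $\av{f}=n^{-2}\sum_{x\ne y}f(x,y)$. We abbreviate $r=r_x(y)$ and $r'=r_y(x)$.
\end{notation}

Since $\av r=\frac12+O(1/n)$ and $\av{r^2}=\frac13+O(1/n)$, we have
\begin{equation}\label{rho}
\begin{aligned}
1-\rho_n&=6\av{(r-r')^2}+O(1/n),\\
1+\rho_n&=6\av{(r+r'-1)^2}+O(1/n).
\end{aligned}
\end{equation}

\begin{definition}
For $T=[T_1,\dots,T_l]$, $x\in[n]$ and $s\in[0,1]$, define recursively
\begin{equation}\label{f}
f_T(x,s)=\prod_{j=1}^l\Big(\frac1n\sum_{y:\ r_x(y)<s}f_{T_j}(y,r_y(x))\Big),
\end{equation}
and put $t_n(T)=\frac1n\sum_xf_T(x,1)$.
\end{definition}

Call a walk $x_0,x_1,\dots$ in the complete graph on $[n]$ \emph{increasing} if $x_0x_1\ar x_1x_2\ar\cdots$. Then $t_n(T)$ is the proportion of maps from the vertices of $T$ to $[n]$ which send every path starting at the root to an increasing walk.

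\begin{example}\label{small}
Up to $O(1/n)$, the tree with one edge has $t_n=1$, and the two trees with two edges have $t_n=1$ and $\frac12$. The five trees with three edges have $t_n=1,\frac12,\frac12,\frac13$ and $\av{(1-r)r'}$. The last one is the path, counted by its middle edge. The sum of these five numbers is $(31-\rho_n)/12+O(1/n)$.
\end{example}

Let $\tau(u)=\sum_{k\ge1}k^{k-1}u^k/k!$, so that $-\tau(-u)$ is the Lambert function. It satisfies $\tau=ue^\tau$, increases from $0$ to $1$ on $[0,1/e]$, and has infinite derivative at $1/e$. For $\theta\in[0,1]$, let $\varphi_\theta(s)=\theta-s$ on $[0,\theta]$ and $\varphi_\theta(s)=s$ on $(\theta,1]$.

\begin{lemma}\label{involution}
Suppose that $\av{|r'-\varphi_\theta(r)|}\to0$. Then $t_n(T)\to g_T(1)$ for every $T$, where
$$g_{[T_1,\dots,T_l]}(s)=\prod_{j=1}^l\int_0^sg_{T_j}(\varphi_\theta(u))\,du .$$
For $\theta=0$ we have $g_T(1)=1/T!$. For all $\theta$ and large $z>0$,
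\begin{equation}\label{Gtheta}
\sum_Tg_T(1)z^{-2|T|-1}=\Big(z^2e^{-2\tau(\theta/z^2)}-2(1-\theta)\Big)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The functions $f_T$ and $g_T$ take values in $[0,1]$, and $g_T$ is $|T|$-Lipschitz. Put $\varepsilon_n(T)=\frac1n\sum_x\sup_s|f_T(x,s)-g_T(s)|$. In \eqref{f}, replace $f_{T_j}(y,r')$ by $g_{T_j}(r')$, and then by $g_{T_j}(\varphi_\theta(r))$. Each factor becomes a Riemann sum which is independent of $x$ and converges uniformly in $s$. Therefore
$$\varepsilon_n(T)\le\sum_j\Big(\varepsilon_n(T_j)+|T_j|\av{|r'-\varphi_\theta(r)|}\Big)+o(1),$$
and $\varepsilon_n(T)\to0$ by induction. For $\theta=0$, induction also gives $g_T(s)=s^{|T|}/T!$.

Let $1/F(s)=\sum_Tg_T(s)z^{-2|T|-1}$. Summing a geometric series in $l$, we get
$$F(s)=z-\int_0^s\frac{du}{F(\varphi_\theta(u))}.$$
This equation determines the coefficients of the series recursively, so it is enough to exhibit a solution. If $\theta>0$, take $F(s)=z\exp(-s\tau(\theta/z^2)/\theta)$ on $[0,\theta]$. Then $F'(s)F(\theta-s)=-1$, as required. On $[\theta,1]$ the equation reads $(F^2)'=-2$, which gives \eqref{Gtheta}.
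\end{proof}

\begin{example}\label{circulant}
Every $\theta$ can be realized. Let $k=\lfloor\theta(n-1)/2\rfloor$, and list the nonzero residues modulo $n$, each once, as
$$(d_0,\dots,d_{n-2})=(1,2,\dots,k,-k,\dots,-2,-1,\ k+1,-(k+1),\ k+2,-(k+2),\dots).$$
Order the rows so that $r_x(x+d_j)=j/n$. If $d_{j'}=-d_j$, then $j'=2k-1-j$ for $j<2k$, and $|j'-j|\le1$ otherwise. Hence $\av{|r'-\varphi_\theta(r)|}\to0$.
\end{example}

We now come to the inequality behind the constant $\sqrt e$.

\begin{proposition}\label{key}
Let $c_x$ $(x\in[n])$ and $m(x,y)$ $(x\ne y)$ be nonnegative numbers with $\sum_xc_x+\sum_{x\ne y}m(x,y)=1$. Put
\begin{equation}\label{h}
h(x,y)=c_x+\sum_{w\ne x:\ xw\ar xy}m(w,x),\qquad \Lambda=2\sum_{x\ne y}\sqrt{m(x,y)h(x,y)} .
\end{equation}
Then $\Lambda\le\sqrt{en}$. If $\Lambda/\sqrt n\to\sqrt e$ for a sequence of such data with $n\to\infty$, then $\rho_n\to-1$.
\end{proposition}

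\begin{proof}
After an arbitrarily small perturbation, all $c_x$ and $m(x,y)$ are positive. Put
\begin{gather*}
A(x,y)=\sqrt{m(x,y)h(x,y)},\qquad \sigma(x,y)=A(x,y)+A(y,x),\\
d_x=\sum_{y\ne x}\sigma(x,y),\qquad s(x,y)=\sum_{w\ne x:\ xw\ar xy}\sigma(x,w).
\end{gather*}
Then $\sum_xd_x=\Lambda$. We write $s'=s(y,x)$ and omit the arguments $(x,y)$ in sums. We will use the log-sum inequality for positive numbers,
$$\sum_ip_i\log\frac{q_i}{p_i}\le\Big(\sum_ip_i\Big)\log\frac{\sum_iq_i}{\sum_ip_i}.$$

\emph{Step 1. Elimination of $m$ and $h$.} Fix $x$, and list its row as $xy_1\ar\cdots\ar xy_{n-1}$. Let $A_j=A(x,y_j)$, $B_j=A(y_j,x)$, $m_j=m(y_j,x)$, $h_j=h(x,y_j)$ and $s_j=s(x,y_j)$. Then
$$h_{j+1}=h_j+m_j,\qquad s_{j+1}=s_j+A_j+B_j .$$
For $j=n-1$ these formulas define $h_n=:H_x$ and $s_n=d_x$. Note that $\sum_xH_x=1$. Put $u_j=s_j\log(h_j/s_j)$, with $u_1=0$. The log-sum inequality gives
$$(s_j+A_j)\log\frac{h_j}{s_j+A_j}+B_j\log\frac{m_j}{B_j}\le u_{j+1}.$$
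Also $s_j\log\frac{h_j}{s_j+A_j}\ge u_j-A_j$, since $\log(1+v)\le v$. Summing over $j$, we obtain
$$\sum_j\Big(A_j\log\frac{h_j}{s_j+A_j}+B_j\log\frac{m_j}{B_j}-A_j\Big)\le d_x\log\frac{H_x}{d_x}.$$
Now sum over $x$, use $mh=A^2$ on the left, and apply the log-sum inequality on the right. The result is
$$\sum_{x\ne y}A\log\frac{A}{s+A}-\frac\Lambda2\le-\Lambda\log\Lambda .$$
Combining the terms $(x,y)$ and $(y,x)$ by the log-sum inequality once more, we get
\begin{equation}\label{J}
\log\Lambda^2\le1+J,\qquad J=\frac{\sum_{x\ne y}\sigma\log\big((s+s'+\sigma)/\sigma\big)}{\sum_{x\ne y}\sigma}.
\end{equation}

\emph{Step 2. The bound $J\le\log n$.} The number $J$ is unchanged when $\sigma$, $s$ and $d$ are multiplied by a common constant. We may therefore assume $\sum_xd_x=n$.

For $v>0$, let $\bar v=\min(v,1)$ and $\psi(v)=\bar v-\frac12+\log(v/\bar v)$. We have $\frac1v+\frac1w\le\frac1{\bar v}+\frac1{\bar w}$, and $\log u\le u-1-\frac18(u-1)^2$ for $0<u\le2$. Together these give
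\begin{equation}\label{psi}
\log(v+w)\le\psi(v)+\psi(w)-\tfrac18(\bar v+\bar w-1)^2 .
\end{equation}
By integration,
$$\int_0^d\psi(v)\,dv=d\log d+\frac{1-d}2-\chi(d),$$
where $\chi(d)=0$ for $d\ge1$ and $\chi(d)=d\log d+\frac12(1-d^2)$ for $d\le1$. On $[0,1]$ the function $\chi$ decreases strictly to $0$.

Apply \eqref{psi} to $v=s+t\sigma$ and $w=s'+(1-t)\sigma$, and integrate over $t\in[0,1]$. Put $\Delta(x,y)=\int_0^1(\bar v+\bar w-1)^2dt\le1$. For fixed $x$, the intervals $[s,s+\sigma]$ tile $[0,d_x]$. Since $\sum_x(1-d_x)=0$, we get
$$\frac1n\sum_{x\ne y}\sigma\log(s+s'+\sigma)\le\frac2n\sum_xd_x\log d_x-D_1-D_2,$$
where
$$D_1=\frac1{8n}\sum_{x\ne y}\sigma\Delta\ge0,\qquad D_2=\frac2n\sum_x\chi(d_x)\ge0 .$$
Set $\sigma(x,x)=0$. Let $D_3\ge0$ be the relative entropy of the probability vector $(\sigma(x,y)/n)_{x,y}$ with respect to $(d_xd_y/n^2)_{x,y}$. Then
$$\frac1n\sum_{x\ne y}\sigma\log\sigma=D_3+\frac2n\sum_xd_x\log d_x-\log n .$$
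Subtracting and using \eqref{J}, we conclude that
$$\log\frac{\Lambda^2}{en}\le-D_1-D_2-D_3\le0 .$$

\emph{Step 3. The case of asymptotic equality.} If $\Lambda/\sqrt n\to\sqrt e$, then $D_1,D_2,D_3\to0$. From $D_2\to0$ we get $\frac1n\sum_x(1-d_x)_+\to0$. Since the $d_x$ have mean $1$, it follows that $\frac1n\sum_x|d_x-1|\to0$. Put $\varepsilon_x=\sum_{y\in[n]}|\sigma(x,y)-\frac1n|$. As $D_3\to0$, Pinsker's inequality now yields $\bar\varepsilon:=\frac1n\sum_x\varepsilon_x\to0$. In particular, $\av\Delta\le8D_1+\bar\varepsilon\to0$.

For all $t\in[0,1]$, the number $s+t\sigma$ is within $\varepsilon_x+2/n$ of $1-r$. The same is true of its truncation at $1$. Hence
$$|r+r'-1|\le\sqrt{\Delta}+\varepsilon_x+\varepsilon_y+4/n .$$
Thus $\av{|r+r'-1|}\to0$, and $\rho_n\to-1$ by \eqref{rho}.
\end{proof}

\section{Proof of the main theorem}

We begin with the usual splitting of an operator on a product space into creation, annihilation and preservation parts; compare \cite[\S3.2]{JOW}. For $x\ne y$, put
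$$V_{xy}=a_{yx}Q_{xy}\otimes e_{yx},\qquad S_n=\sum_{x\ne y}(V_{xy}+V_{xy}^*).$$
By \eqref{QR}, Y2) and Y3), we have
\begin{equation}\label{V}
V_{xy}=(R_{xy}\otimes e_{yy})V_{xy}(Q_{xy}\otimes e_{xx}),\qquad V_{xy}^*bV_{xy}=\tfrac1n\eta(b)Q_{xy}\otimes e_{xx}.
\end{equation}
Moreover, $V_{xy}^*bV_{x'y'}=0$ if the ordered pairs $(x,y)$ and $(x',y')$ differ.

\begin{lemma}\label{norm}
We have $\|Y_n-S_n\|\le2Kn^{-1/2}$ and $\|S_n\|\le(\|\eta(1)\|/n)^{1/2}\max\Lambda$, where the maximum is over the data $(c,m)$ in \eqref{h}. Both bounds hold for every irreflexive relation $\ar$.
\end{lemma}

\begin{proof}
By \eqref{QR}, the difference $Y_n-S_n$ is the sum of the diagonal of $Y_n$ and of
$$\sum_{x<y}(R_{xy}\otimes1)(a_{xy}\otimes e_{xy}+a_{yx}\otimes e_{yx})(R_{xy}\otimes1).$$
Both are orthogonal direct sums of operators of norm at most $Kn^{-1/2}$.

Tensoring $\HH$ over $\B$ with a faithful representation of $\B$, we may assume that all operators act on a Hilbert space. For a unit vector $\zeta$, put
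$$m(x,y)=\|(R_{xy}\otimes e_{yy})\zeta\|^2,\qquad c_x=\|(1\otimes e_{xx})\zeta\|^2-\sum_{w\ne x}m(w,x).$$
These numbers are nonnegative and have sum $1$. Since $Q_{xy}R_{xw}=0$ unless $xw\ar xy$, we have $\|(Q_{xy}\otimes e_{xx})\zeta\|^2\le h(x,y)$. By \eqref{V},
$$|\langle\zeta,V_{xy}\zeta\rangle|\le\big(\|\eta(1)\|/n\big)^{1/2}\sqrt{m(x,y)h(x,y)} .$$
Summing over $x\ne y$ gives the second bound, because $S_n$ is selfadjoint.
\end{proof}

\begin{lemma}\label{moments}
For fixed $b_0,\dots,b_m\in\B$,
$$\E_n[b_0Y_nb_1\cdots Y_nb_m]=\sum_{\pi\in NC_2(m)}t_n(T_\pi)\,\eta_\pi(b_0,\dots,b_m)+O(n^{-1/2}).$$
\end{lemma}

\begin{proof}
By Lemma \ref{norm} and Proposition \ref{key}, we may replace $Y_n$ by $S_n$. Expand the product and apply it to $\xi\otimes e_{x_0}$, where $(e_x)$ is the standard basis of $\C^n$. At each stage, a nonzero vector has the form
$$b'_kV_{x_{k-1}x_k}b'_{k-1}\cdots b'_1V_{x_0x_1}b'_0(\xi\otimes e_{x_0}),\qquad b'_j\in\B,$$
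for an increasing walk $x_0,\dots,x_k$. A factor $V$ gives zero unless it extends this walk to an increasing walk. A factor $V^*$ gives zero unless it undoes the last step. In that case it replaces $b'_kV_{x_{k-1}x_k}$ by $\eta(b'_k)/n$.

Only terms ending with $k=0$ contribute. Pairing each step with the factor that undoes it, we obtain $\pi\in NC_2(m)$ and a map from $T_\pi$ to $[n]$ of the kind counted by $t_n(T_\pi)$. Each such map arises once and contributes $n^{-m/2-1}\eta_\pi(b_0,\dots,b_m)$.
\end{proof}

\begin{lemma}\label{lower}
Let $\B=\C$ and $\eta=\mathrm{id}$. Suppose that the distributions of $Y_n$ converge to $\mu$, and let $L=\max\operatorname{supp}\mu$. Then $L\ge\sqrt2$, and $G_\mu(z)\ge(z^2-2)^{-1/2}$ for $z>L$. If $L=\sqrt2$, then $\rho_n\to1$.
\end{lemma}

\begin{proof}
By Lemma \ref{moments} and Example \ref{small}, the law $\mu$ is symmetric and $\rho_n$ converges.

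The increasing walks that start at $x$ and whose first step $y$ satisfies $r_x(y)<s$ form, together with the trivial walk, a rooted tree with degrees less than $n$. Let $\nu_{x,s}$ be the spectral measure at the root of $n^{-1/2}$ times its adjacency operator. This is a symmetric law on $[-2,2]$ whose moment of order $2k$ is $\sum_{|T|=k}f_T(x,s)$. In particular, $\frac1n\sum_x\nu_{x,1}\to\mu$.

Write $F_{xy}=F_{\nu_{x,r_x(y)}}$; this notation is not symmetric in $x$ and $y$. By \eqref{f} and analytic continuation, for nonreal $z$ we have
$$F_{\nu_{x,s}}(z)=z-\frac1n\sum_{y:\ r_x(y)<s}\frac1{F_{yx}(z)} .$$
As $s$ passes $r_x(y)$, the left side changes from $F_{xy}$ to $F_{xy}-1/(nF_{yx})$. Square this relation and sum over $y$. Since $|1/F_{yx}|\le1/|\operatorname{Im}z|$, we get
\begin{equation}\label{square}
F_{\nu_{x,s}}(z)^2=z^2-\frac2n\sum_{y:\ r_x(y)<s}\frac{F_{xy}(z)}{F_{yx}(z)}+O\Big(\frac1{n|\operatorname{Im}z|^2}\Big).
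\end{equation}

The operators $Y_n$ may have spectrum beyond $L$, so we let $n\to\infty$ before taking $z$ real. Choose $x\ne y$ uniformly at random. By compactness, along a subsequence,
$$\big(r_x(y),\ r_y(x),\ \nu_{x,1},\ \nu_{x,r_x(y)},\ \nu_{y,r_y(x)}\big)$$
converges in law to some $(r,r',\nu,\nu_1,\nu_2)$. The pairs $(r,\nu_1)$ and $(r',\nu_2)$ are exchangeable, $\EE\nu=\mu$, and the even moments of $\nu_1$ are at most those of $\nu$. Hence all three measures are almost surely supported in $[-L,L]$.

Put $q=F_{\nu_1}(z)/F_{\nu_2}(z)$. Taking $s=1$ and $s=r_x(y)$ in \eqref{square}, and passing to the limit, we obtain
\begin{equation}\label{limit}
\EE F_\nu(z)^2=z^2-2\,\EE q,\qquad \EE\big|F_{\nu_1}(z)^2-z^2+2r\big|\le2\,\EE|q-1| .
\end{equation}
This is justified because, for nonreal $z$, the Cauchy transform is continuous and nonvanishing on the compact set of laws on $[-2,2]$. For laws on $[-L,L]$ and $\operatorname{Re}z>L$, it is jointly continuous and nonvanishing. So \eqref{limit} extends to real $z>L$.

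For such $z$, the three $F$-transforms lie in $(0,z]$, and $\EE q=\EE q^{-1}$. Therefore
$$0<\EE F_\nu(z)^2=z^2-2-\EE\frac{(q-1)^2}{q}.$$
It follows that $L\ge\sqrt2$. By Jensen's inequality, $G_\mu(z)=\EE[1/F_\nu(z)]\ge(z^2-2)^{-1/2}$. Since $\EE q\le z^2/2$, the Cauchy--Schwarz inequality gives $\EE|q-1|\le z\sqrt{(z^2-2)/2}$. Finally, $|F_{\nu_1}^2-F_{\nu_2}^2|\le2z^2|q-1|$. By \eqref{limit} and exchangeability,
$$\EE|r-r'|\le(z^2+2)\,\EE|q-1|\le(z^2+2)\,z\sqrt{(z^2-2)/2}.$$
If $L=\sqrt2$, we let $z\downarrow\sqrt2$ and find that $r=r'$ almost surely. By \eqref{rho}, $\lim\rho_n=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Lemma \ref{norm} and Proposition \ref{key}. If $\rho_n\to1$, then by \eqref{rho} Lemma \ref{involution} applies with $\theta=0$. Together with Lemma \ref{moments}, this proves (2).

Now consider the scalar case. By (1), weak convergence is equivalent to convergence of moments, and $L\le\sqrt e$. Lemma \ref{moments} and Example \ref{small} give the symmetry of $\mu$, the existence of $\rho$ and the three moments in (3). Lemma \ref{lower} gives $L\ge\sqrt2$.

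If $L=\sqrt2$, then $\rho=1$ by Lemma \ref{lower}. If $\rho=1$, then $G_\mu(z)=(z^2-2)^{-1/2}$ by \eqref{Gtheta}. So $\mu$ is the arcsine law, whose edge is $\sqrt2$. This proves (4).

If $L=\sqrt e$, then $\liminf\|S_n\|\ge\sqrt e$. By Lemma \ref{norm} and Proposition \ref{key}, $\rho=-1$. If $\rho=-1$, then Lemma \ref{involution} applies with $\theta=1$ and gives
$$G_\mu(z)=\frac{e^{\tau(1/z^2)}}z=z\,\tau(1/z^2)=\sum_{k\ge0}\frac{(k+1)^k}{(k+1)!}\,z^{-2k-1}.$$
By Stirling's formula, these moments force $L=\sqrt e$. This proves (5).

It remains to realize all values of $L$. The orders of Example \ref{circulant} give a limit law with Cauchy transform \eqref{Gtheta}. By Pringsheim's theorem, its edge $L_\theta$ is the largest real singularity of this function. Thus $L_\theta$ is the least positive $z\ge\sqrt{e\theta}$ such that
$$z^2e^{-2\tau(\theta/z^2)}\ge2(1-\theta).$$
The left side is jointly continuous and strictly increasing in $z$, so $L_\theta$ is continuous in $\theta$. Since $L_0=\sqrt2$ and $L_1=\sqrt e$, all intermediate values occur.
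\end{proof}

\section{The norm bound in an extended model}

In Definition \ref{product}, two variables are Boolean, monotone or freely independent according as their indices are joined by zero, one or two arrows. We show that the norm bound only requires the exclusion of the last case within rows. Transitivity is not needed.

\begin{theorem}\label{extended}
Assume Y1)--Y4). Let the entries be $\ar$-independent for an irreflexive relation such that no two positions $\alpha,\beta$ in the same row satisfy both $\alpha\ar\beta$ and $\beta\ar\alpha$. Then
$$\|Y_n\|\le\sqrt{e\|\eta(1)\|}+2Kn^{-1/2}.$$
\end{theorem}

\begin{proof}
By Lemma \ref{norm}, it suffices to prove $\Lambda\le\sqrt{en}$ for the present relation. We may assume that all $c_x>0$.

Fix $x$ and weights $\gamma_y>0$, $y\ne x$. By hypothesis,
$$\sum_{y\ne x}\gamma_y\big(h(x,y)-c_x\big)\le\sum_{\{w,y\}}\max\big(m(w,x)\gamma_y,\ m(y,x)\gamma_w\big),$$
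where the sum on the right is over two-element subsets of $[n]\setminus\{x\}$. The right side is the value of the left side for the total order that lists the $y$ by decreasing $m(y,x)/\gamma_y$. (This is Smith's ratio rule \cite{Sm}.) By the minimax theorem, $h(x,\cdot)$ is dominated coordinatewise by a convex combination of the vectors defined by \eqref{h} for total orders of row $x$.

Given $\varepsilon>0$, we can therefore choose $N$, and $N$ total orders of each row with repetitions allowed, such that the corresponding functions $h_1,\dots,h_N$ satisfy $\bar h:=\frac1N\sum_kh_k\ge(1-\varepsilon)h$.

Take $[n]\times[N]$ as a new index set. In row $(x,k)$, list the groups $\{y\}\times[N]$, $y\ne x$, according to the $k$th order of row $x$. Order each group arbitrarily, and put the remaining indices last. For $x\ne y$, define
$$\tilde c_{(x,k)}=\frac{c_x}N,\qquad \tilde m\big((x,k),(y,l)\big)=\frac{m(x,y)\,h_k(x,y)}{N^2\,\bar h(x,y)},$$
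and let $\tilde m=0$ on the other pairs. Then $\sum_k\tilde m((x,k),(y,l))=m(x,y)/N$. Hence the total mass is $1$, and $\tilde h((x,k),(y,l))\ge h_k(x,y)/N$. Proposition \ref{key} gives
$$\sqrt{enN}\ge2\sum_{x\ne y}\sum_{k,l}h_k\sqrt{\frac{m}{N^3\bar h}}=2\sqrt N\sum_{x\ne y}\sqrt{m\bar h}\ge\sqrt{N(1-\varepsilon)}\,\Lambda .$$
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{Monotone random matrices with a total order}

In this section $\B=\C$, $\eta=\mathrm{id}$, and $\ar$ is a total order on all positions.

\begin{proof}[Proof of Theorem \ref{total} (1) and (2)]
Consider the quadruples $(w,x,y,v)$ of distinct indices. By cyclic symmetry, $xy$ is the earliest of the positions $wx,xy,yv,vw$ for exactly one quarter of them. For such a quadruple, $xy\ar xw$ and $xy\ar yv$. Hence
$$\sum_{x\ne y}n\,r_x(y)\cdot n\,r_y(x)\ge\tfrac14n(n-1)(n-2)(n-3),$$
that is, $\rho_n\ge-O(1/n)$.

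A uniformly random order is induced by independent uniform labels $U_{xy}\in[0,1]$. Given $U_{xy}$, the number $nr_x(y)$ is binomial with parameters $n-2$ and $1-U_{xy}$. By Hoeffding's inequality and the Borel--Cantelli lemma, $\max_{x\ne y}|r_x(y)-1+U_{xy}|\to0$ almost surely. So $\rho_n\to1$.

For the lexicographic order, $xy\ar xw$ if and only if $y<w$. Thus $r_x(y)=1-y/n+O(1/n)$ and $\rho_n\to0$. Any two total orders are connected by transpositions of consecutive positions, and each transposition changes $\rho_n$ by $O(n^{-3})$. Hence every number in $[0,1]$ is a possible limit, which proves (1).

If (2) failed, there would be total orders with $n\to\infty$ and $\|S_n\|\to\sqrt e$. Lemma \ref{norm} and Proposition \ref{key} would give $\rho_n\to-1$, contradicting (1).
\end{proof}

From now on the order is lexicographic. A map from $T$ to $[n]$ is then counted by $t_n(T)$ exactly when adjacent vertices have different labels and each vertex of depth at least two has a larger label than its grandparent. Rescale the labels by $x\mapsto1-x/n$. If $1-x_n/n\to u$, then for $v\in[0,1]$ we get $f_T(x_n,v)\to\gamma_T(u,v)$, where
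\begin{equation}\label{gamma}
\gamma_{[T_1,\dots,T_l]}(u,v)=\prod_{j=1}^l\int_0^v\gamma_{T_j}(s,u)\,ds .
\end{equation}
Therefore $t_n(T)\to\int_0^1\gamma_T(u,1)\,du$. This is the probability that, for independent uniform labels, every vertex has a larger label than all its descendants at even distance. Let $k_T(v)$ be the number of such descendants of a vertex $v$, plus one. By Lemma \ref{moments} and the hook length formula for forests, the distributions of $Y_n$ converge to the symmetric law $\mu_{\rm lex}$ with
\begin{equation}\label{hook}
\int t^{2k}d\mu_{\rm lex}(t)=\sum_{|T|=k}\ \prod_{v\in T}\frac1{k_T(v)} .
\end{equation}
For $k=1,2,3,4$ these numbers are $1,\frac32,\frac{31}{12},\frac{29}6$.

As limits of the measures $\nu_{x_n,v}$ of Section 4, we obtain symmetric laws $\lambda_{u,v}$ with even moments $\sum_{|T|=k}\gamma_T(u,v)$. Each $\gamma_T$ is a homogeneous polynomial of degree $|T|$. Hence $\lambda_{u,v}$ extends to a weakly continuous family indexed by all $u,v\ge0$, in which $\lambda_{cu,cv}$ is the dilation of $\lambda_{u,v}$ by $\sqrt c$. By \eqref{gamma} and $\mu_{\rm lex}=\int_0^1\lambda_{s,1}\,ds$, for nonreal $z$ we have
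\begin{equation}\label{goursat}
F_{\lambda_{u,v}}(z)=z-\int_0^v\frac{ds}{F_{\lambda_{s,u}}(z)},\qquad G_{\mu_{\rm lex}}(z)=z-F_{\lambda_{1,1}}(z).
\end{equation}

\begin{lemma}\label{origin}
As $\varepsilon\downarrow0$,
$$\int\frac{\varepsilon\,d\mu_{\rm lex}(t)}{\varepsilon^2+t^2}\sim\frac\pi{\sqrt2\,\log(1/\varepsilon)} .$$
\end{lemma}

\begin{proof}
Put $p(u,v)=F_{\lambda_{u,v}}(i)/i$. For $c>0$,
$$\frac1{p(cu,cv)}=\int\frac{d\lambda_{u,v}(t)}{1+ct^2}.$$
So the radial derivative $\kappa(u,v)=\frac d{dc}\log p(cu,cv)|_{c=1}$ exists, is continuous, and satisfies $0\le\kappa\le1$. By \eqref{goursat}, $p(u,0)=1$ and $\partial_2p(u,v)=1/p(v,u)$. Thus $p$ has continuous partial derivatives in the coordinates $(u,v/u)$. It is therefore $C^1$ on $(0,\infty)^2$, with $(u\partial_1+v\partial_2)\log p=\kappa$.

Let $R=\varepsilon^{-2}$ and $\delta=\varepsilon\,p(R,R)$. By scaling, $F_{\lambda_{1,1}}(i\varepsilon)=i\delta$. By \eqref{goursat}, the integral in the statement equals $\delta-\varepsilon$. For $0<s\le1$, put
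$$U(s)=p(R,Rs)\,p(Rs,R)/R,$$
so that $U(1)=\delta^2$. The formulas above give
$$\frac d{ds}\log p(R,Rs)=\frac1{U(s)},\qquad s\frac d{ds}\log p(Rs,R)=\kappa(Rs,R)-\frac1{U(s)} .$$
Consequently,
\begin{equation}\label{ode}
\log\frac\delta\varepsilon=\int_0^1\frac{ds}{U(s)},\qquad sU'(s)=\kappa(Rs,R)\,U(s)-(1-s).
\end{equation}
Since $0\le\kappa\le1$, we have $U'\ge-(1-s)/s$ and $(U/s)'\le-(1-s)/s^2$. Integrate from $s$ to $1$ and use $1-s+s\log s\ge\frac12(1-s)^2$. This gives
\begin{equation}\label{U}
s\delta^2+\frac{(1-s)^2}2\le U(s)\le\delta^2+\frac{(1-s)^2}{2s}.
\end{equation}

If $\delta$ stayed away from $0$ along a sequence $\varepsilon\to0$, the integral in \eqref{ode} would be bounded while $\log(\delta/\varepsilon)\to\infty$. Hence $\delta\to0$. Substitute $1-s=\delta t$. By \eqref{U}, the ratio $U/\delta^2$ tends to $1+t^2/2$, and it is at least $(3+t^2)/4$ when $\delta\le\frac12$. By dominated convergence,
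$$\delta\log\frac\delta\varepsilon\longrightarrow\int_0^\infty\frac{dt}{1+t^2/2}=\frac\pi{\sqrt2}.$$
Since $\delta\log\delta\to0$, we get $\delta\sim\pi/(\sqrt2\log(1/\varepsilon))$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{total} (3)]
We have already shown the convergence and that $\rho=0$. By part (2), $L<\sqrt e$. Almost every $\lambda_{s,1}$ is supported in $[-L,L]$, and by continuity so is $\lambda_{1,1}$. For $z>L$, equation \eqref{goursat} and Lemma \ref{lower} thus give
$$z>G_{\mu_{\rm lex}}(z)\ge(z^2-2)^{-1/2}.$$
Hence $L^2\ge1+\sqrt2$.

The last claim follows by a standard Tauberian argument. Let $\ell(\varepsilon)=1/(\sqrt2\log(1/\varepsilon))$. Let $\omega_\varepsilon$ be the image on $[0,\infty]$ of the measure
$$\frac{\varepsilon\,d\mu_{\rm lex}(t)}{\ell(\varepsilon)(\varepsilon^2+t^2)}$$
under $t\mapsto|t|/\varepsilon$. Applying Lemma \ref{origin} at $c\varepsilon$, we get for every $c>0$
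$$\int\frac{1+s^2}{c^2+s^2}\,d\omega_\varepsilon(s)\longrightarrow\frac\pi c .$$
Taking $c=1$ shows that the total masses are bounded. Letting $c\to\infty$ shows that no weak limit point has mass at infinity. By uniqueness of the Stieltjes transform in the variable $s^2$, every limit point equals $2\,ds/(1+s^2)$. Therefore
$$\mu_{\rm lex}([-\varepsilon,\varepsilon])=\varepsilon\,\ell(\varepsilon)\int_{[0,1]}(1+s^2)\,d\omega_\varepsilon(s)\sim2\varepsilon\,\ell(\varepsilon),$$
which is the stated asymptotic formula.
\end{proof}

\end{document}
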